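# Swap Regret Below the Exponent 1/ε: Faster Reductions for Littlestone Classes and Norm-Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Dagan, Daskalakis, Fishelson and Golowich showed that a learner with external regret $\epsilon$ after $M$ rounds yields a learner with swap regret $O(\epsilon)$ after $M^{\lceil1/\epsilon\rceil}$ rounds. We improve the exponent in two ways. First, we give a black-box reduction whose exponent is a depth parameter of the reward class, never larger than $\lceil 1/\epsilon\rceil$. For $\ell_p$-bounded rewards it needs $\exp(\tilde O(\epsilon^{-p/(p+1)}))$ rounds, and a new oblivious lower bound shows that this power of $\epsilon$ is optimal for every $1\le p<\infty$. Second, we show that the exponent $1/\epsilon$ is not optimal for *any* fixed class of finite Littlestone dimension: $\exp(\tilde O(\epsilon^{-2/3}))$ rounds always suffice. Neither upper bound depends on the number of actions.

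## 1 Introduction

External regret compares a learner with the best fixed action. Swap regret allows the comparison to replace each action the learner used by another one, and players who minimize it converge to correlated equilibrium. The classical reductions from swap to external regret [SL05, BM07] need a number of rounds at least linear in the number of actions.

The main theorem of [DDFG24] removes this dependence. If some learner has external regret $\epsilon$ after $M$ rounds, then their algorithm TreeSwap has swap regret $\epsilon+1/d$ after $M^d$ rounds. Peng and Rubinstein [PR24] independently proved this for finitely many experts.

### 1.1 Swap regret: the exponent $1/\epsilon$

If the class may grow with $1/\epsilon$, this exponent cannot be improved. Exponentially many rounds in $1/\epsilon$ are necessary with many experts [PR24]. Zou has since determined the optimal rate for experts, including a lower bound of $(\log N)^{\Omega(1/\epsilon)}$ rounds for large $N$ (as reported in [Tan26]).

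These results leave open the rate for a fixed class. For Littlestone classes, TreeSwap needs $\exp(O(\epsilon^{-1}\log(1/\epsilon)))$ rounds. The lower bound of [DDFG24], for $\ell_1$-bounded rewards, is $\exp(\Omega(\epsilon^{-1/6}))$. The harmonic forecaster of Fishelson and Mohri [FM26] removes the logarithm in several geometries, but its exponent is still linear in $1/\epsilon$, as is necessary for the calibration problems studied in [Tan26]. We know of no earlier dimension-free bound with a smaller power of $1/\epsilon$ for general Littlestone classes or for $\ell_p$-bounded rewards.

### 1.2 Main results: upper and lower bounds for swap regret

Let $\mathcal X$ be the action set and $\mathcal F\subseteq[0,1]^{\mathcal X}$ a convex reward class. A *$K$-menu* $\Gamma$ assigns to each distribution $q$ on $\mathcal X$ a nonempty set of at most $K$ distributions. Write $\Gamma_f(q)=\max_{a\in\Gamma(q)}f(a)$. The menu has *$\epsilon$-depth $d$* if there are no $f\in\mathcal F$ and $q_0,\dots,q_d$ with
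$$f(q_h)>\Gamma_f(q_{h-1})+\epsilon\qquad(h=1,\dots,d).\tag{1}$$

**Theorem 1.1 (Black-box reduction).** *Let $\epsilon\in(0,1)$. Suppose that $\mathcal F$ has a learner with external regret $\epsilon$ at horizon $M$, and a $K$-menu of $\epsilon$-depth $d$. Then there is a learner with swap regret at most $3\epsilon$ for every $T\ge(5dKM/\epsilon)^{d+2}$.*

The menu $\Gamma(q)=\{q\}$ has depth $\lceil1/\epsilon\rceil$ for every class, which recovers the bound $(M/\epsilon)^{O(1/\epsilon)}$. Other menus do better.

**Corollary 1.2.** *Fix $1\le p<\infty$, and let $\mathcal F_p=\{f\in[0,1]^{\mathbb N}:\|f\|_p\le1\}$. Swap regret $\epsilon$ is achievable on $\mathcal F_p$ after $\exp\big(O_p(\epsilon^{-p/(p+1)}\log(1/\epsilon))\big)$ rounds.*

Our second reduction applies to every Littlestone class, with a power of $\epsilon$ that does not depend on the dimension.

**Theorem 1.3 (Littlestone classes; see Theorem 4.2).** *If the actions form a binary class of Littlestone dimension $L<\infty$, then a deterministic learner guarantees, against every adaptive adversary,*
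$$\mathrm{SwapRegret}(T)=O_L\!\left(\frac{(\log\log T)^3}{(\log T)^{3/2}}\right).$$
*Thus $\exp\big(O_L(\epsilon^{-2/3}\log^2(1/\epsilon))\big)$ rounds suffice for swap regret $\epsilon$. If each action is rewarded by at most $s$ of the binary reward functions, the bound improves to $O_s((\log\log T)^3/(\log T)^2)$.*

**Application: equilibria.** Consider a binary game in which each player's actions, viewed as functions of the opponents' profile, have Littlestone dimension at most $L$. If every player runs this learner, the average of their product distributions is an $\epsilon$-correlated equilibrium after the stated number of rounds.

**Near-matching lower bounds.**

**Theorem 1.4.** *Fix $1\le p<\infty$. For every large $T$, an oblivious adversary on $\mathcal F_p$, using $O(T^2)$ actions, forces expected swap regret at least*
$$(\log T)^{-1-1/p}\cdot2^{-O(\sqrt{\log\log T})}.$$

The minimax swap regret on $\mathcal F_p$ is therefore $(\log T)^{-1-1/p+o(1)}$. For $p=1$, the optimal number of rounds is $\exp(\epsilon^{-1/2+o(1)})$, where [DDFG24] left the power between $1/6$ and $1$. This case is the convex hull of a class with $L=s=1$, so the power $2$ in the last bound of Theorem 1.3 is also optimal.

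### 1.3 Proof sketch of the upper bounds

TreeSwap can be read as a chain of learners, each proposing an improvement on the previous one; compare the expected fixed points of [ZAFS24]. A reward in $[0,1]$ can improve by $\epsilon$ only $1/\epsilon$ times. For Theorem 1.1 we replace the chain by a tree of menus and attach a learner to each node, as [BM07] attach one to each action. Each node is updated according to the mass it receives. Branching then costs only a polynomial factor per level.

For Theorem 1.3 we average past rewards over $d$ time scales, choose a best response, and replay it over the same scales in the future. This averaging and replay idea is due to [FM26]. The forecast error is $1/d$ times a sum of $d$ differences, and we make this sum $\tilde O(d^{-1/2})$ as follows.

* We sort rounds among tree nodes so that the rewards at each node stay within about $d^{-1/2}$ of a reference. References are corrected by an online learner for the dual class, in the manner of iterative database construction [GRU12]. Sorting uses Blackwell's potential [Bla56].
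* As in [BPS09], every action is tracked by one of few hypothesis sequences, except at $O_L(1)$ scales. Along each such sequence the differences form a martingale, and the reference bounds its variance.

### 1.4 Proof sketch for the lower bound

As in [DDFG24, PR24], the adversary traverses a tree and deeper nodes earn more. Random pruning, as in [PR24], makes playing a node early risky. To keep the $\ell_p$ norm small, only nodes near the current path may earn anything. Cutting rewards off abruptly lets the learner cancel its regret with a little early play. We instead use a penalty that grows geometrically with the distance from the path.

### 1.5 Discussion

For the worst Littlestone class, the power of $1/\epsilon$ now lies between $1/2$ and $2/3$, and we do not determine it. The constants in Theorem 1.3 grow rapidly with $L$, so TreeSwap remains preferable when $L$ is large compared with $1/\epsilon$. Our results concern rounds only, and we do not claim TreeSwap's per-round running time.

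**Outline.** Section 2 gives preliminaries. Sections 3 and 4 prove the two reductions, and Section 5 proves the lower bound.

## 2 Preliminaries

### 2.1 Online learning

All measures are countably supported. In round $t$ the learner chooses $\mathbf x_t\in\Delta(\mathcal X)$. The adversary sees it and reveals $f_t\in\mathcal F$. We write $f(q)=\mathbb E_{x\sim q}f[x]$ and
$$\mathrm{SwapRegret}(T)=\sup_{\pi:\mathcal X\to\mathcal X}\frac1T\sum_{t=1}^T\sum_x\mathbf x_t[x]\,\big(f_t[\pi(x)]-f_t[x]\big).$$
External regret restricts $\pi$ to constant maps. All upper bounds, including those we assume, hold on every reward sequence.

**Lemma 2.1.** *Let $g_1,\dots,g_n$ be affine functions on a convex set, at every point of which some $g_i$ is nonpositive. Then some convex combination of the $g_i$ is nonpositive everywhere.*

*Proof.* The image of $(g_1,\dots,g_n)$ is convex and misses the open positive orthant. A separating hyperplane gives the coefficients. ∎

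### 2.2 Binary classes

Here $\mathcal X\subseteq\{0,1\}^{Z}$, where $Z$ indexes the binary reward functions. The adversary may play any mixture $f\in\Delta(Z)$. For a signed measure $m$ and a bounded function $\theta$ on $Z$, write $m[\theta]=\sum_zm(z)\theta(z)$. The reward of $x$ is $f[x]$.

The Littlestone dimension $\operatorname{Ldim}$ is the largest depth of a complete binary tree, labeled by points of $Z$, all of whose root-to-leaf label patterns are realized by the class [Lit88]. We use three published facts.

* **(F1)** [HW87] Let $H$ have VC dimension at most $\kappa$, where $\kappa\ge1$. For every sub-probability measure $m$ and $\alpha\in(0,1)$, there is a set $S(m,\alpha)$ of $O(\kappa/\alpha^2)$ points such that any $\theta,\theta'\in H$ agreeing on it satisfy $m[|\theta-\theta'|]\le\alpha$. This is the net theorem for symmetric differences.
* **(F2)** [Bha21, Corollary 3.6] The Littlestone dimension of the dual class $\{\theta\mapsto\theta(z):z\in Z\}$ of $H$ is bounded by a function of $\operatorname{Ldim}(H)$.
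* **(F3)** [HLM21, Main Result III] For a class of Littlestone dimension $L$ and any horizon $n\ge2$, some online learner predicts with finite averages of members of the class and has cumulative absolute-loss regret $O(\sqrt{Ln\log n})$ on every binary-labeled sequence.

### 2.3 Refreshing trees

Both algorithms maintain a tree of depth at most $D$ in which each node has at most $K$ children. Fix $B\ge2K$. A node $v$ at depth $h$ has *capacity* $W_v=B^{D+1-h}$.

In each round, nodes are offered nonnegative masses totaling at most $D$. Each node collects its mass in *batches*. All offers are multiplied by the largest $\alpha_t\in(0,1]$ for which no batch exceeds its node's capacity. We write $p_t(v)$ for the mass that $v$ receives.

A batch is *complete* when its mass equals $W_v$. Then $v$ starts a new batch, its proper descendants are discarded, and a subtree of new nodes is built below it. The batches of a node are grouped into *epochs* of $M$ consecutive batches. The average reward of a batch or epoch is weighted by $p_t(v)$.

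**Lemma 2.2.** *If $T\ge B^{D+2}$, then at most $DT/B$ rounds have $\alpha_t<1$, and the nodes ever created satisfy $\sum_vW_v\le4DKT/B$.*

*Proof.* Complete batches have total mass at most $DT$, and each has mass at least $B$. Every round with $\alpha_t<1$ completes a batch, which gives the first claim.

Rebuilding below $v$ creates capacity at most $W_v\sum_{i\ge1}(K/B)^i\le2KW_v/B$. All rebuilding therefore creates at most $2DKT/B$. The initial tree has capacity at most $2B^{D+1}\le2T/B$. ∎

## 3 A reduction with a class-dependent exponent

**The algorithm.** Use a refreshing tree with $D=d$ and $B=5dKM/\epsilon$. The root holds a fixed distribution $q_{\rm root}$ and receives no mass. Every other node $v$ holds a fixed distribution $a_v$ and a copy of the external-regret learner, whose current output is $q_v$. This copy is fed the average reward of each complete batch and is restarted after each epoch. If $v$ has depth less than $d$, its children hold the members of $\Gamma(q_v)$.

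In each round, offer a probability distribution $p$ on the non-root nodes such that
$$\sum_vp(v)\big(f(q_v)-f(a_v)-\epsilon\big)\le0\quad\text{for all }f\in\mathcal F.\tag2$$
Play $\sum_vp_t(v)a_v$, and put the remaining mass $1-\alpha_t$ on any action.

*Proof of Theorem 1.1.* Given $f$, walk down from the root, always choosing a child that maximizes $f(a_v)$. Since (1) cannot hold at all $d$ steps, some visited node has $f(q_v)\le f(a_v)+\epsilon$. Lemma 2.1 therefore provides $p$ satisfying (2).

Fix a swap function $\pi$, and let $\pi a_v$ be the image of $a_v$. This distribution is constant during the life of $v$. Over a complete epoch of $v$, the external-regret guarantee gives
$$\sum_tp_t(v)f_t(\pi a_v)\le\sum_tp_t(v)\big(f_t(q_v)+\epsilon\big),$$
where $q_v$ is the output in force in round $t$. Each node has at most one incomplete epoch, of mass at most $MW_v$. Summing over nodes and using (2) and Lemma 2.2,
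$$T\cdot\mathrm{SwapRegret}(T)\le2\epsilon T+M\sum_vW_v+\frac{dT}B\le2\epsilon T+\frac{5dKMT}{B}=3\epsilon T.\qquad∎$$

### 3.1 Application: $\ell_p$-bounded rewards

*Proof of Corollary 1.2.* Let $\Gamma(q)$ consist of the point masses at action $1$ and at every $x$ with $q[x]\ge(\epsilon/2)^p$. Thus $K\le1+(2/\epsilon)^p$. By Hölder's inequality, the other actions contribute at most $(\sum_xq[x]f[x]^p)^{1/p}\le\epsilon/2$ to $f(q)$, where the sum is over those actions. Hence $f(q)\le\Gamma_f(q)+\epsilon/2$.

If (1) holds, then $\Gamma_f(q_h)>\Gamma_f(q_{h-1})+\epsilon/2$ for each $h$. So $f$ has $d$ distinct coordinates exceeding $\epsilon/2,\,2\epsilon/2,\dots,d\epsilon/2$ respectively. This forces $(\epsilon/2)^pd^{p+1}<p+1$. The menu therefore has depth $\lceil3\epsilon^{-p/(p+1)}\rceil$.

For external regret, note that in $M$ rounds at most $M(2/\epsilon)^p$ actions ever receive a reward of at least $\epsilon/2$. Let expert $i$ play the $i$-th such action from the round after it is identified, and any action before then. Every action is matched by some expert up to total reward $M\epsilon/2+1$. Multiplicative weights over these experts has external regret $\epsilon$ at $M=O_p(\epsilon^{-2}\log(1/\epsilon))$. Apply Theorem 1.1 and rescale $\epsilon$. ∎

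## 4 A faster reduction for Littlestone classes

This reduction uses two learners for a class $H$ with $\mathcal X\subseteq H\subseteq\{0,1\}^Z$.

**Definition 4.1.** A *proper learner with mistake bound $\kappa\ge1$* is a map $\mathcal A$ from finite lists of points to $H$ with the following property. For every $y\in H$, starting from the empty list, one can append a point where $\mathcal A(\text{current list})$ differs from $y$ at most $\kappa$ times.

A *$(d,\gamma)$-corrector* assigns a sub-probability measure $r(\sigma)$ on $Z$ to each sequence $\sigma$ of at most $d$ pairs $(\theta,c)\in H\times[d^2]$. For every $f\in\Delta(Z)$, it must admit a way of choosing the messages $c$ in the following game. Starting from the empty sequence, an opponent repeatedly names $\theta\in H$ with $|f[\theta]-r(\sigma)[\theta]|>\gamma$, and we append $(\theta,c)$. The requirement is that after $d$ steps no such $\theta$ remains.

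A proper learner forces $H$ to have VC dimension at most $\kappa$, so (F1) applies.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Suppose that $H$ has a proper learner with mistake bound $\kappa$ and a $(d,\gamma)$-corrector, where $d\ge C\kappa$ and $1/d\le\gamma\le1$. Then a deterministic learner has*
$$\mathrm{SwapRegret}(T)\le\frac{C\kappa^2\gamma\log d}{d}\qquad\text{for all }T\ge d^{C\kappa^2d}.$$

### 4.1 The algorithm

Set $Q=d^{9\kappa}$, $\eta=1/(d^2Q)$ and $M=\kappa/\eta$.

**The tree.** Each node $v$ holds a sequence $\sigma_v$, empty at the root, and the *reference* $r_v=r(\sigma_v)$. Its *pool* is the union of $S(r_v,\eta)$ and the sets $S(m,\eta)$, where $m$ ranges over the averages of the complete batches in its current epoch. Its *tests* $\Theta_v\subseteq H$ are the outputs of $\mathcal A$ on all lists of at most $\kappa$ pool points.

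Edges are of two kinds, *pass* and *correction*. A node is a leaf if its path from the root contains $d$ pass edges. Every other node $v$ has:

* one pass child, holding $\sigma_v$;
* if $|\sigma_v|<d$, one correction child for each $(\theta,c)\in\Theta_v\times[d^2]$, holding $\sigma_v$ extended by $(\theta,c)$.

The depth is at most $D=2d$. By (F1), the numbers of tests and of children are bounded by some $K=d^{O(\kappa^2)}$. Take $B=24dKM/\eta$, so that $B^{D+2}=d^{O(\kappa^2d)}$.

**Leaves.** The *gates* $v_1,\dots,v_d$ of a leaf $\ell$ are the nodes, in order, at which its path takes a pass edge. A leaf lives within a single batch of each gate. Let $e_j$ be the epoch of $v_j$ containing that batch; we say that $\ell$ *belongs to* $(v_j,e_j)$. The *constraints* of $\ell$ are the at most $2dK$ affine functions
$$g(f)=\pm\big(f[\theta]-r_v[\theta]\big)-\gamma,\qquad v\text{ a gate of }\ell,\ \theta\in\Theta_v.$$
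They do not change during its life.

For every $f$, some current leaf has $g(f)\le0$ for all its constraints. To find one, walk down from the root. Take the pass edge if $f$ is within $\gamma$ of $r_v$ on every test. Otherwise take the correction edge given by a failed test and the corrector's message. After $d$ corrections no test can fail.

Let $m(v,e)$ be the average reward in epoch $e$ of $v$. Whenever the epochs involved are complete, put
$$\phi_\ell^\pm=\frac1d\sum_{j=1}^dm(v_j,e_j\pm1).$$
If every $e_j\ge2$, then $\phi_\ell^-$ is known when $\ell$ is created, and we choose $x_\ell\in\mathcal X$ maximizing $\phi^-_\ell[x]$ to within $\eta$. Otherwise $x_\ell$ is arbitrary.

**Round $t$.** Let $G_{\ell,g}=\sum_{s<t}p_s(\ell)g(f_s)$, and let $\rho_\ell$ be the total of the weights $p_s(\ell)$ over the life of $\ell$. These weights are defined in step 2.

1. By Lemma 2.1, choose a distribution $p$ on the current leaves with $\sum_\ell p(\ell)\sum_g(G_{\ell,g})_+\,g(f)\le0$ for all $f\in\Delta(Z)$.
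2. Offer each internal node the total $p$-mass of the leaves of which it is a gate. Set $p_t(\ell)=\alpha_tp(\ell)$.
3. For each current node $v$ past its first epoch, and each leaf $\ell$ that belonged to its previous epoch, put mass $p_t(v)\rho_\ell/(dMW_v)$ on $x_\ell$. Put any remaining mass on any action.
4. Observe $f_t$ and refresh the tree.

The leaves belonging to a complete epoch of $v$ have $\sum\rho_\ell=MW_v$. Thus step 3 assigns at most $\sum_vp_t(v)/d\le1$ to the actions $x_\ell$.

### 4.2 Proof of Theorem 4.2

Fix the full transcript of $T$ rounds. All probabilities below refer to an auxiliary random leaf $\ell$, drawn from the leaves ever created with probability proportional to $\rho_\ell$. Write $\|m\|=\sup_{\theta\in H}|m[\theta]|$, and define the random variables
$$\mu=\frac1{\rho_\ell}\sum_tp_t(\ell)f_t,\qquad\beta=\max_g\big(g(\mu)\big)_+.$$
Let $n(v)$ be the number of complete epochs of $v$. Call $\ell$ *interior* if $2\le e_j\le n(v_j)-1$ for every $j$.

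**Lemma 4.3.** *We have $\sum_\ell\rho_\ell\ge(1-\eta)T$. Non-interior leaves have total mass at most $\eta T$, and hence probability at most $2\eta$. Also $\mathbb E\beta\le\eta$.*

*Proof.* The first claim follows from Lemma 2.2. Each non-interior leaf belongs to the first, the last complete, or the incomplete epoch of one of its gates. Such leaves therefore have mass at most $3M\sum_vW_v\le24dKMT/B=\eta T$.

Since $(a+b)_+^2\le a_+^2+2a_+b+b^2$ and $|g|\le2$, step 1 ensures that $\sum_{\ell,g}(G_{\ell,g})_+^2$ grows by at most $8dK$ per round. At the end, $\rho_\ell\beta=\max_g(G_{\ell,g})_+$ for each leaf. Every node has capacity at least $B$, so at most $8dKT/B^2$ leaves are ever created. Cauchy–Schwarz bounds the sum of $\rho_\ell\beta$ over leaves by $8dKT/B\le\eta T/3$. ∎

**Differences.** The node $v_{j+1}$ determines $(v_j,e_j)$, so the variables $v_1,(v_1,e_1),v_2,(v_2,e_2),\dots$ generate a filtration. For a function $U$ of the leaf, write $U(v,e)$ for its conditional mean given that $\ell$ belongs to $(v,e)$. In particular $\mu(v,e)=m(v,e)$. Define
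$$\nabla_jU=U(v_j,e_j+1)-U(v_j,e_j-1)$$
if $e_j$ is complete, reading epoch indices modulo $n(v_j)$. Otherwise let $\nabla_jU=0$.

Given $v_j$, all its complete epochs are equally likely. Using $(a-b)^2\le2(a-c)^2+2(b-c)^2$ for the last inequality, we obtain for real $U$
$$\mathbb E|\nabla_jU|\le2\mathbb E|U|,\qquad\mathbb E[\nabla_jU\mid v_j]=0,\qquad\mathbb E[(\nabla_jU)^2\mid v_j]\le4\operatorname{Var}\big(U(v_j,e_j)\mid v_j\big).\tag3$$

**Lemma 4.4.** $\mathrm{SwapRegret}(T)\le\frac2d\,\mathbb E\big\|\sum_{j=1}^d\nabla_j\mu\big\|+3\eta$.

*Proof.* For an interior leaf $\ell$, step 3 plays $x_\ell$ on its behalf throughout epoch $e_j+1$ of each gate $v_j$. This play has total mass $\rho_\ell$ and average reward exactly $\phi_\ell^+$. Any swap gains at most $\rho_\ell(\eta+2\|\phi^+_\ell-\phi^-_\ell\|)$ on it, and $\phi^+_\ell-\phi^-_\ell=\frac1d\sum_j\nabla_j\mu$. By Lemma 4.3, all other play has mass at most $2\eta T$. ∎

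Although the constraints involve only finitely many tests, they control all of $H$.

**Lemma 4.5.** *For every complete epoch $(v,e)$ and every $\theta\in H$,*
$$\mathbb E\big[(|\mu[\theta]-r_v[\theta]|-\gamma)_+\ \big|\ \ell\text{ belongs to }(v,e)\big]\le3\eta+\beta(v,e).$$

*Proof.* Start $\mathcal A$ from the empty list with target $\theta$. Before each batch $b$ of the epoch, append pool points on which the hypothesis differs from $\theta$ until none remains. The resulting hypothesis $\theta_b$ is a test during $b$, and $r_v[|\theta-\theta_b|]\le\eta$.

Let $m_b$ be the average of batch $b$. If $m_b[|\theta-\theta_b|]>\eta$, then $S(m_b,\eta)$ contains a further mistake. This happens for at most $\kappa$ batches. So the mean of $m_b[|\theta-\theta_b|]$ over the $M$ batches is at most $\eta+\kappa/M=2\eta$.

A leaf with gate $v$ that lives in batch $b$ satisfies
$$|\mu[\theta]-r_v[\theta]|\le\mu[|\theta-\theta_b|]+(\gamma+\beta)+\eta.$$
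The conditional mean of $\mu$ over these leaves is $m_b$. Averaging proves the claim. ∎

By Jensen's inequality, Lemma 4.5 gives $\|m(v,e)-r_v\|\le\gamma+3\eta+\beta(v,e)$. Bounding the maximum of the $\beta$ terms by their sum, we get
$$\mathbb E\max_j\|\nabla_j\mu\|\le2\gamma+6\eta+2d\eta\le3\gamma.\tag4$$

The next lemma bounds sums of differences independently of their length.

**Lemma 4.6.** *If $|U|\le1$ and $\lambda=\pm1/6$, then $\mathbb E\exp\big(\lambda\sum_{j=i}^{i'}\nabla_jU\big)\le2$ for all $i\le i'$.*

*Proof.* Let $\psi(u)=2-u^2$. On $[-1,1]$ it is concave, $2$-Lipschitz, and between $1$ and $2$. Put $Y_j=\mathbb E[U\mid v_j]$ and $Y_j'=U(v_j,e_j)$.

Condition on $v_j$, and let $\tau^2$ be the conditional variance of $Y'_j$. Then $\mathbb E\psi(Y'_j)=\psi(Y_j)-\tau^2$. Since $|\lambda\nabla_jU|\le1/3$, we may use $e^u\le1+u+u^2$. Together with (3) and Cauchy–Schwarz, this gives
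$$\begin{aligned}\mathbb E\big[e^{\lambda\nabla_jU}\psi(Y_j')\big]&\le\mathbb E\psi(Y'_j)+\lambda\,\mathbb E\big[\nabla_jU\,(\psi(Y'_j)-\psi(Y_j))\big]+2\lambda^2\,\mathbb E(\nabla_jU)^2\\&\le\psi(Y_j)-\tau^2+4|\lambda|\tau^2+8\lambda^2\tau^2\ \le\ \psi(Y_j).\end{aligned}$$
By concavity, $\mathbb E[\psi(Y_{j+1})\mid v_j,e_j]\le\psi(Y'_j)$. Therefore $\exp(\lambda\sum_{k=i}^j\nabla_kU)\,\psi(Y'_j)$ has expectation at most $2$ at $j=i$, and this expectation is nonincreasing in $j$. Finally, $\psi\ge1$. ∎

**Covering the actions.** If $e_j$ is complete, let $P_j$ list the points of $S(m(v_j,e_j+1),d^{-2})$ and $S(m(v_j,e_j-1),d^{-2})$ in a fixed order, again with cyclic indices. Otherwise let $P_j$ be empty. For $C$ large enough, $|P_j|\le d^5$.

An *index* $I$ consists of an interval $[i,i']\subseteq[d]$ and a list of at most $\kappa$ positions from $[i-1]\times[d^5]$. There are at most $d^2(d^6+1)^\kappa\le Q$ indices. Let $\theta_I$ be the output of $\mathcal A$ on the points at these positions of $P_1,\dots,P_{i-1}$, skipping positions that do not exist. Then $\theta_I$ is determined by $v_i$. Define
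$$\Sigma_I=\sum_{j=i}^{i'}(\nabla_j\mu)[\theta_I].$$

Given $y\in H$, run $\mathcal A$ through $P_1,\dots,P_d$ with target $y$, appending each mistake. Mistakes occur at no more than $\kappa$ levels $j$. The other levels form at most $\kappa+1$ intervals. On each of them the hypothesis is $\theta_I$ for an index $I$ with that interval, and it agrees with $y$ on each $P_j$ there. At these levels $|(\nabla_j\mu)[y-\theta_I]|\le2d^{-2}$. Hence
$$\Big\|\sum_j\nabla_j\mu\Big\|\le\kappa\max_j\|\nabla_j\mu\|+\frac2d+(\kappa+1)\max_I|\Sigma_I|.\tag5$$

Fix $I$. Clipping $\mu[\theta_I]-r_{v_i}[\theta_I]$ to $[-\gamma,\gamma]$ gives a decomposition
$$\mu[\theta_I]=r_{v_i}[\theta_I]+\gamma U_I+V_I,\qquad|U_I|\le1,\quad|V_I|\le1.$$
Since $\theta_I$ is determined by $v_i$, Lemma 4.5 applies conditionally on $(v_i,e_i)$ whenever that epoch is complete. With Lemma 4.3 it gives $\mathbb E|V_I|\le3\eta+\eta+2\eta=6\eta$.

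For $j\ge i$, both $\theta_I$ and $r_{v_i}$ are determined by $v_j$. Therefore
$$\Sigma_I=\gamma\sum_{j=i}^{i'}\nabla_jU_I+\sum_{j=i}^{i'}\nabla_jV_I.$$
We bound the maximum over $I$ of the first term by Lemma 4.6 and Jensen's inequality. For the second term we sum the first bound in (3) over $I$ and $j$. This yields
$$\mathbb E\max_I|\Sigma_I|\le6\gamma\ln(4Q)+12\,Qd\eta=O(\kappa\gamma\log d),$$
because $Qd\eta=1/d\le\gamma$. Combining this with (4) and (5) gives $\mathbb E\|\sum_j\nabla_j\mu\|=O(\kappa^2\gamma\log d)$. Lemma 4.4 completes the proof. ∎

### 4.3 Application: Littlestone classes and sparse classes

*Proof of Theorem 1.3.* We may assume $L\ge1$.

**A proper learner.** This construction follows Chase and Freitag [CF20]. Let $H$ consist of the functions $\theta$ that, on every set of at most $L+1$ points, agree with some member of $\mathcal X$. A tree of depth $L+1$ shattered by $H$ would be shattered by $\mathcal X$, so $\operatorname{Ldim}(H)=L$.

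Maintain a list of nonempty subclasses of $H$ whose union contains the target, starting with $H$ alone. For the first class $V$ in the list, let $\theta_V$ be Littlestone's standard optimal predictor. It has the property that each class $V_z=\{y\in V:y(z)\ne\theta_V(z)\}$ is empty or has smaller dimension than $V$.

* If $\theta_V\notin H$, there are at most $L+1$ points on which it agrees with no member of $\mathcal X$, and hence with no member of $H$. Replace $V$ by the nonempty classes $V_z$ for these points, and repeat. This terminates because dimensions decrease.
* If $\theta_V\in H$, predict with it. After a mistake at $z$, replace $V$ by $V_z$, dropping it if it is empty.

The quantity $\sum_V(L+1)^{\operatorname{Ldim}V}$ never increases, and it falls by at least one at each mistake. So $\kappa=(L+1)^L$ is a mistake bound.

**A corrector.** By (F2), the dual of $H$ has dimension $O_L(1)$. Run the learner (F3) for this dual class with horizon $d+1$. Its predictors are measures $r\in\Delta(Z)$. When the opponent names $\theta$, let the message be the label $c=\mathbf 1\{f[\theta]>r[\theta]\}$. Then
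$$|r[\theta]-c|-\mathbb E_{z\sim f}|\theta(z)-c|=|f[\theta]-r[\theta]|>\gamma.$$
If the opponent could name $d+1$ functions, the regret would exceed $\gamma(d+1)$. We therefore have a corrector with $\gamma=O_L(\sqrt{\log d/d})$.

Theorem 4.2 now gives swap regret $O_L((\log d/d)^{3/2})$ for all $T\ge d^{O_L(d)}$. Taking $d=\Theta_L(\log T/\log\log T)$ proves the first claim.

**Sparse classes.** Let $H$ consist of all subsets of $Z$ of size at most $s$. Predicting the set of past mistakes gives $\kappa=s$.

For the corrector take $\gamma=s/d$ and start from $r=0$. Any named $\theta$ contains a point $z$ with $|f(z)-r(z)|>1/d$. The message specifies $z$ and the new value $r(z)=\lfloor df(z)\rfloor/d$. There are $s(d+1)\le d^2$ possible messages. Updates that would raise the total mass above $1$ are ignored; they never arise in this play, since $r\le f$.

Each point is corrected at most once, and only if $f(z)>1/d$. So there are fewer than $d$ corrections. Theorem 4.2 gives swap regret $O_s(\log d/d^2)$, and the same choice of $d$ finishes the proof. ∎

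## 5 An oblivious lower bound on swap regret

### 5.1 Construction of the adversary

Set
$$d=\lceil\log_{3/2}(2T)\rceil,\qquad a=d+1,\qquad k=\big\lceil\sqrt{\log_2(2a)}\big\rceil,\qquad A=2^k.$$
Identify $O(T^2)$ actions with the nodes of a complete binary tree of depth $d+1$. All other actions always earn zero.

Each internal node has an independent fair coin. At depth less than $d$, the coin decides whether the right child is *pruned*. At depth $d$, it *selects* one of the two children.

Visit from left to right the depth-$d$ nodes whose root paths contain no pruned node, one per round. The *path* of the round runs from the root through the visited node to its selected child. Let $\Lambda$ be the number of such depth-$d$ nodes. The first $\min(\Lambda,T)$ rounds are *active*, and later rewards are zero.

In an active round, the unnormalized reward of a node $x$ at depth $j$ is as follows.

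* If $x$ is on the path, it earns $a+j$.
* Suppose that the path turns left at a node $u$ of depth less than $d$, and that $x$ lies $i$ levels below $u$ in its right subtree. Then $x$ earns $(a+j-A^i)_+$. If this is positive, we call $x$ *pending at distance $i$*.
* Otherwise $x$ earns zero.

Rewards are at most $2a\le A^k$, so pending nodes have $i<k$. Each round therefore has at most $(d+2)A$ nonzero rewards. Dividing by $2a((d+2)A)^{1/p}$ puts the reward vectors in $\mathcal F_p$.

The coin of a node of depth less than $d$ affects no reward until the traversal of its left subtree is over. The coin of a depth-$d$ node affects only the round in which that node is visited.

### 5.2 Proof of Theorem 1.4

Fix an action $x$. Let $R\ge0$ be the total unnormalized gain from its best swap. Split the learner's mass on $x$ in active rounds into three kinds:

* $z_0$, played while $x$ is on the path;
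* $z_i$ for $1\le i<k$, played while $x$ is pending at distance $i$;
* $z_{\rm out}$, played while $x$ earns zero.

We show that the total has expectation $O(A^3)\,\mathbb ER$.

**Pending mass.** Suppose that $x$, at depth $j$, can be pending at distance $i$. Let $u$ be its ancestor $i$ levels up. The event that the right child of $u$ is pruned has probability $1/2$ and is independent of $z_i$. On this event, $x$ earns a positive reward only when it is pending at a distance $i'\ge i$.

Swap $x$ to $u$. At distance $i$ this gains $A^i-i\ge A^i/2$ per unit of mass. At distance $i'>i$ it loses nothing, since $u$ earns at least $a+j-i-A^{i'-i}\ge a+j-A^{i'}$. Hence $\mathbb ER\ge A^i\,\mathbb Ez_i/4$. Writing $Y=\sum_{i\ge1}A^{i+1}z_i$, we obtain
$$\mathbb EY\le4Ak\,\mathbb ER.\tag6$$
A swap from $x$ to either child loses at most $Y$ in total over the rounds in which $x$ is pending.

**Mass on the path.** There are three cases.

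*Case 1: $x$ has depth less than $d$.* Write $z_0=z_L+z_R$ according to the turn of the path at $x$. With probability $1/2$, independently of $z_L$, the right child is pruned. Swapping to the left child then gives $R\ge z_L-Y$. So $\mathbb Ez_L\le2\,\mathbb E(R+Y)$. Swapping to the right child always gives $R\ge z_R-Az_L-Y$. Together these show $\mathbb Ez_0\le(2A+3)\,\mathbb E(R+Y)$.

*Case 2: $x$ has depth $d$.* Swapping to the selected child gives $R\ge z_0-Y$.

*Case 3: $x$ has depth $d+1$.* Let $z$ be the mass on $x$ in the round that visits its parent, or zero if there is no such round. It is independent of the parent's coin, so $\mathbb Ez_0=\mathbb Ez/2$. In every other round, $x$ and its sibling earn the same. If the sibling is selected, swapping to it gains at least $z$. Hence $\mathbb ER\ge\mathbb Ez_0$.

Let $z_{\rm in}=\sum_{i\ge0}z_i$. By (6), the three cases, and $k\le A$, we have $\mathbb Ez_{\rm in}=O(A^3)\,\mathbb ER$. For actions outside the tree this holds because $z_{\rm in}=0$.

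**Remaining mass.** The root earns $a$ in every active round, and $x$ earns at most $2a$. Swapping to the root gives $R\ge a(z_{\rm out}-z_{\rm in})$. Thus $z_{\rm out}\le z_{\rm in}+R$.

**Conclusion.** Summing over all actions $x$,
$$\mathbb E\min(\Lambda,T)\le O(A^3)\sum_x\mathbb ER_x.$$
The variable $\Lambda$ is the size of generation $d$ of a branching process with one or two children, each with probability $1/2$. So $\mathbb E\Lambda=(3/2)^d\ge2T$ and $\operatorname{Var}\Lambda\le(\mathbb E\Lambda)^2/3$. The Paley–Zygmund inequality gives $\Pr[\Lambda\ge T]\ge3/16$.

After normalization, the expected swap regret is therefore $\Omega(d^{-1-1/p}A^{-4})$. Since $d=\Theta(\log T)$ and $A=2^{O(\sqrt{\log\log T})}$, the theorem follows. ∎
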